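\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{prob*}{Problem}

\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{Lower bounds for quantum-inspired classical algorithms\\ via one hidden coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mande and Shao proved lower bounds on the number of sampling and query calls needed for linear regression, supervised clustering, principal component analysis, recommendation systems and Hamiltonian simulation. Their proof rests on five lower bounds from communication complexity. We give a direct proof that needs none of them. Four of the problems reduce to one observation, proved by a union bound: a coordinate that is rarely sampled is hard to locate. The fifth needs only the size of the largest binomial coefficient. The proof loses no logarithmic factors, and it gives stronger bounds for row-sparse regression and for clustering.
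\end{abstract}

\section{Introduction}

A quantum-inspired classical algorithm can read entries and norms of its input, and can draw indices with probability proportional to their squared magnitude. Since Tang's algorithm for recommendation systems \cite{tang}, this form of access, written $SQ$, has been the usual classical benchmark for quantum linear algebra \cite{chia,bakshi}. The cost on both sides is governed by the Frobenius norm $\|A\|_\F$ of the input matrix. Quantum algorithms are typically linear in this norm, so a superlinear classical lower bound certifies a quantum speedup.

Mande and Shao \cite{mande}, building on work of Montanaro and Shao \cite{ms-comm}, proved such bounds for five problems. They turn an $SQ$ algorithm into a communication protocol and then invoke the hardness of two-player and multiplayer Set-Disjointness \cite{ks,pvz}, two-player and multiplayer Gap-Hamming \cite{cr,llw}, and distributed Fourier sampling \cite{montanaro}. The simulation is easy, and the difficulty lies in these five imported theorems.

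Recently, Chakrabarti, Herman, Kim and Ozgul \cite{quartic} proved nearly quartic lower bounds for the sampling problems on dense matrices, at sufficiently small constant error. Their argument uses random sign matrices, Fourier coefficients, a test function and martingale concentration. It gives a larger exponent than ours, but it does not cover row-sparse matrices or the estimation of scalars, both of which are part of the result of \cite{mande}.

The purpose of this paper is to prove all the $SQ$ lower bounds of \cite{mande} from first principles.

\subsection{Main results}

\begin{thm}\label{thm:main}
The lower bounds in the last column of Table~\ref{table} hold. For clustering, the implied constant is absolute. The other bounds hold for every fixed error $\eps\in(0,1)$.
\end{thm}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Problem & Mande and Shao \cite{mande} & This paper\\ \hline
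Regression, row-sparse & $\widetilde\Omega((\kappa^2+\kappa_\F)/\gamma)$ & $\Omega(\kappa_\F^2+\kappa\kappa_\F/\gamma)$\\
Regression, dense & $\widetilde\Omega(\kappa_\F^2)$ & $\Omega(\kappa_\F^2)$\\
Supervised clustering & $\widetilde\Omega(\|A\|_\F^4\|b\|^4/\eps+1/\eps^2)$ & $\Omega(\|A\|_\F^4\|b\|^4/\eps^2)$\\
Principal component analysis & $\widetilde\Omega(\|A\|_\F^2)$ & $\Omega(\|A\|_\F^2)$\\
Recommendation systems & $\widetilde\Omega(\|A\|_\F^2)$ & $\Omega(\|A\|_\F^2)$\\
Hamiltonian simulation & $\widetilde\Omega(\|A\|_\F^2)$ & $\Omega(\|A\|_\F^2)$\\ \hline
\end{tabular}
\caption{Lower bounds on the number of $SQ$ calls. The middle column lists Propositions 12--17 of \cite{mande}, with $\widetilde\Omega$ suppressing polylogarithmic factors. Section~\ref{sec:bounds} defines the problems and parameters and gives the precise statements.}
\label{table}
\end{table}

Each bound in the last column implies its neighbour in the middle column. In the first row this is because $1\le\kappa\le\kappa_\F$. In the third row, the term $1/\eps^2$ presupposes $\|b\|=\Omega(1)$, as holds for the instances in \cite{mande}. In the last three rows our matrices have constant operator norm, so the bounds are not an effect of scaling.

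\subsection{Summary of main ideas}

Let $u$ be the uniform unit vector on $n$ coordinates, and let $e_\star$ be the basis vector of one further coordinate $\star$. Consider the reflection $R$ that exchanges $u$ and $-e_\star$. The solution of $Rx=u$ is supported on $\star$ alone. However, a sample from any of the first $n$ rows of $R$ returns $\star$ with probability only $1/n$. Now place $\star$ at a random position among $n$ otherwise empty ones. Sampling and guessing then both need $\Omega(n)$ attempts to locate it, while $\|R\|_\F^2=n+1$. This proves the bound for dense regression. Other explicit matrices give all the remaining bounds except the one for clustering, which amounts to counting heads in a sequence of coin tosses.

The general techniques are not new. Our lemma is an ``identical until bad'' coupling, familiar from cryptography \cite{br}. Making one unknown coordinate of the solution heavy, so that a sampler has to solve a search problem, is the idea behind the Set-Disjointness reductions and the Grover-based argument in \cite[Sections 4 and 5]{mande}. It is also used for the \emph{quantum} lower bound in \cite[Section 1.3]{quartic}, which plants a uniform row in a sign matrix and is the closest construction we know of. For clustering we use the classical hardness of estimating a mean \cite{ceg}, which we reprove, and we make samples useless by fixing all magnitudes, as in \cite{quartic}. What we add is the formulation of Lemma~\ref{lem:hide} and the instances to which it is applied.

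\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:lemma} proves the lemma, and Section~\ref{sec:bounds} proves Theorem~\ref{thm:main}. The simulation theorem of \cite{mande} is not needed, but for completeness Appendix~\ref{app} records a short proof of it.

\section{Preliminaries}\label{sec:prelim}

A \emph{sample from} a nonzero vector $x$ is an index $i$ drawn with probability $|x_i|^2/\|x\|^2$.

\begin{defn}[Sampling and query access \cite{chia}]
A call to $SQ(x)$ requests an entry of $x$, the norm $\|x\|$, or a fresh sample from $x$. A call to $SQ(A)$ is a call to $SQ(A_i)$ for some row $A_i$ of $A$, or to $SQ(a)$, where $a=(\|A_i\|)_i$ is the vector of row norms. A request to sample from a zero vector returns a fixed error symbol.
\end{defn}

Algorithms are randomised and adaptive. Their cost is the worst-case number $T$ of calls, and all other computation is free. An estimate of a number must meet its error bound with probability at least $2/3$. A bound $\Omega(f)$ is asserted for all sufficiently large values of $f$.

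As in \cite{mande}, an algorithm \emph{$\eps$-approximately samples} from $x$ if its output distribution is within $\eps$, in the $\ell_1$ norm, of that of a sample from $x$. The probability of every event is then correct to within $\eps/2$.

\section{The hiding lemma}\label{sec:lemma}

An input $X$ consists of a matrix $A$ and possibly a vector $b$. Rows and columns are named by labels, and the entries of $b$ carry the labels of the rows. One label $\star$ is distinguished. By adding a zero row or column if necessary, we may assume that it names both a row and a column.

\begin{defn}[Light inputs]
The input $X$ is \emph{$\mu$-light} if a sample from $b$, a sample from $a$, and a sample from any row $A_i$ with $i\ne\star$ each equal $\star$ with probability at most $\mu$.
\end{defn}

Given such an $X$, take a set $J$ of $\lceil1/\mu\rceil$ new labels. For $j\in J$, form $X^j$ by renaming $\star$ as $j$ and giving every other label of $J$ a zero row, a zero column and a zero entry of $b$. Norms, nonzero singular values and row sparsity are unchanged. The target vector of each sampling problem below undergoes the same renaming and padding with zeros.

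\begin{lem}\label{lem:hide}
Consider an algorithm making at most $T$ calls. Let $j\in J$ and $s\in\{\pm1\}$ be uniform and independent.
\begin{enumerate}
\item[(i)] If $X$ is $\mu$-light, then on input $X^j$ the algorithm outputs $j$ with probability at most $(3T+1)\mu$.
\item[(ii)] Suppose that $X_{+1}$ and $X_{-1}$ are $\mu$-light and differ only in the signs of entries of $A_\star$ or of $b_\star$. Then on input $X_s^j$ the algorithm outputs $s$ with probability at most $1/2+3T\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
In case (i), put $X_{+1}=X_{-1}=X$. Define a \emph{reference run} of the algorithm, limited to $T$ calls, as follows. A call that mentions a label in $J$ is answered as for a zero row or column. Every other call is answered using $X_{+1}$, except that the run aborts if a sample returns $\star$. This run is independent of $(j,s)$. Hence it outputs $j$ with probability at most $1/|J|\le\mu$, and it outputs $s$ with probability at most $1/2$.

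The inputs $X_{+1}$ and $X_{-1}$ have the same norms, the same sampling distributions and the same entries outside row $\star$. We can therefore use the same random choices for the reference run and the true run on $X_s^j$, so that they coincide unless the reference run aborts or mentions $j$ in a call. It aborts with probability at most $T\mu$. Its calls mention at most $2T$ labels, so they mention $j$ with probability at most $2T/|J|\le2T\mu$. The two runs thus differ with probability at most $3T\mu$, which proves both claims.
\end{proof}

\begin{cor}\label{cor:heavy}
Fix $\eps\in(0,1)$. Suppose that $X$ is $\mu$-light and that its target vector $x\neq0$ satisfies $|x_\star|^2\ge\|x\|^2/2$. Then $\eps$-approximately sampling from the target on all inputs $X^j$ requires $\Omega(1/\mu)$ calls.
\end{cor}

\begin{proof}
A sampler outputs $j$ with probability at least $(1-\eps)/2$, so $(3T+1)\mu\ge(1-\eps)/2$.
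\end{proof}

\section{Lower bounds for quantum-inspired classical algorithms}\label{sec:bounds}

The six propositions of this section make up Theorem~\ref{thm:main}. Except in Proposition~\ref{prop:cluster}, the error $\eps\in(0,1)$ is fixed and implied constants may depend on it. In the space with coordinates $1,\dots,n,\star$, we write
\[
u=\frac{e_1+\dots+e_n}{\sqrt n},\qquad w=u+e_\star .
\]
Then $\|w\|^2=2$, and half of this squared norm lies on $\star$.

\begin{prob*}[Linear regression]
Given $SQ(A)$ and $SQ(b)$, sample $\eps$-approximately from $A^+b$, the least-squares solution of minimum norm.
\end{prob*}

With $\sigma_{\min}$ the smallest nonzero singular value of $A$, the parameters of this problem are
\[
\kappa=\|A\|/\sigma_{\min},\qquad \kappa_\F=\|A\|_\F/\sigma_{\min},\qquad \gamma=\|AA^+b\|/\|b\|.
\]
The known algorithms are quadratic in $\kappa_\F$ for row-sparse matrices \cite{shao} and quartic in general \cite{shao,bakshi}. The row-sparse lower bound in \cite{mande} is proved on two families, both of which have $\kappa_\F=O(\kappa/\gamma)$. The next statement covers all values of the three parameters.

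\begin{prop}[The row-sparse case]\label{prop:sparse}
Let $1\le K\le F$ and $G\ge1$. Linear regression requires $\Omega(F^2+KFG)$ calls on inputs with $\kappa=\Theta(K)$, $\kappa_\F=\Theta(F)$, $1/\gamma=\Theta(G)$ and at most two nonzero entries per row. If $F\le KG$, one nonzero entry per row suffices.
\end{prop}

\begin{proof}
Put $n=\lceil F^2\rceil$. It is enough to prove the larger of the two terms.

\emph{Case $F>KG$: we hide a column.} Viewing $u$ as a vector in $\mathbb R^n$, take
\[
A=\begin{pmatrix}I_n&u&0\\0&0&K\\0&0&0\end{pmatrix},\qquad
b=\begin{pmatrix}u\\0\\G\end{pmatrix},
\]
and give the label $\star$ to the column containing $u$. The block $B=(I_n\ \,u)$ has $BB^\T=I+uu^\T$. So the nonzero singular values of $A$ are $K$, $\sqrt2$ and $n-1\ge1$ ones, and $B^+u=B^\T u/2=w/2$. Thus $A^+b=(w/2,0)$ and $\gamma^{-2}=1+G^2$, and the parameters are as claimed. The input is $(1/n)$-light, so Corollary~\ref{cor:heavy} gives $\Omega(F^2)$.

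\emph{Case $F\le KG$: we hide a row.} Put $\eta=\sqrt{F/(KG)}\le1$ and $\theta=\sqrt{1-\eps}$. For $s=\pm1$, take
\[
A=\begin{pmatrix}K&0&0\\0&1&0\\0&\eta&0\\0&0&0\\0&0&I_n\end{pmatrix},\qquad
b=\begin{pmatrix}\theta K\\1+\eta^2\\s(\eta+1/\eta)\\KG\\0\end{pmatrix},
\]
and give the label $\star$ to the third row. The columns are orthogonal, so the singular values are $K$, $\sqrt{1+\eta^2}$ and $n$ ones, and
\[
A^+b=(\theta,\,1+s,\,0,\dots,0)^\T .
\]
Since $b_\star^2\le4/\eta^2=4KG/F$, we have $K^2G^2\le\|b\|^2\le10K^2G^2$. Also $\theta^2K^2\le\|AA^+b\|^2\le K^2+8$. Hence the parameters are as claimed. Both inputs are $\mu$-light for $\mu=4/(KFG)$, because
\[
\frac{\|A_\star\|^2}{\|A\|_\F^2}\le\frac{\eta^2}{F^2}=\frac1{KFG},\qquad
\frac{b_\star^2}{\|b\|^2}\le\frac4{KFG}.
\]
Given a sampler, guess $s=1$ if it returns the second coordinate, and $s=-1$ otherwise. The guess is correct with probability at least $1-\theta^2/4-\eps/2=1/2+(1-\eps)/4$. Lemma~\ref{lem:hide}(ii) gives $T\ge(1-\eps)KFG/48$.
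\end{proof}

This already gives $\Omega(\kappa_\F^2)$ when $\kappa$ and $\gamma$ are constants. If dense rows are allowed, both constants can be exactly $1$, as they are in \cite{mande}.

\begin{prop}[The dense case]\label{prop:dense}
Linear regression requires $\Omega(\kappa_\F^2)$ calls, even when $\kappa=\gamma=1$.
\end{prop}

\begin{proof}
The matrix $R=I-ww^\T$ is symmetric and satisfies $R^2=I$ and $Ru=-e_\star$. So the input $(R,u)$ has $\kappa=\gamma=1$, $\kappa_\F^2=n+1$ and solution $-e_\star$. All rows have norm $1$, and $R_{i\star}=-1/\sqrt n$ for $i\ne\star$, so the input is $(1/n)$-light. Apply Corollary~\ref{cor:heavy}.
\end{proof}

\begin{prob*}[Supervised clustering]
For nonzero row vectors $p,q_1,\dots,q_n\in\mathbb R^d$, let $A$ have the rows $-p/\|p\|$ and $q_i/(\|q_i\|\sqrt n)$, and let $b$ have the corresponding entries $\|p\|$ and $\|q_i\|/\sqrt n$. Given $SQ(A)$ and $SQ(b)$, estimate
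\[
\|b^\T A\|^2=\Big\|p-\frac1n\sum_{i=1}^n q_i\Big\|^2
\]
to additive error $\eps$.
\end{prob*}

Here $\|A\|_\F^2=2$ always, and $\widetilde O(\|A\|_\F^4\|b\|^4/\eps^2)$ calls suffice \cite[Corollary 6.10]{chia}. The following bound matches this in $\eps$ as well as in $\|b\|$.

\begin{prop}\label{prop:cluster}
Let $n\ge1$, $\eps>0$ and $\beta\ge100\eps$. Supervised clustering on inputs with $\|b\|^2=\beta$ requires $\Omega(\beta^2/\eps^2)=\Omega(\|A\|_\F^4\|b\|^4/\eps^2)$ calls.
\end{prop}

\begin{proof}
Put $L=\beta/\eps$ and $d=\lfloor L^2/8\rfloor\ge1250$. For uniform $z\in\{\pm1\}^d$, take
\[
p=\sqrt{\beta/(2d)}\,(1,\dots,1),\qquad q_1=\dots=q_n=\sqrt{\beta/(2d)}\,z .
\]
Then $\|b\|^2=\beta$ and $\|b^\T A\|^2=2\beta W/d$, where $W$ counts the minus signs in $z$. No magnitude depends on $z$, so each call reveals at most one sign.

Suppose that $T\le d/2$, and condition on the algorithm's coins and the answers it receives. The $r\ge d/2$ unread signs are still uniform and independent. So each value of $W$ has probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le1/\sqrt r\le\sqrt{2/d}$. The output is correct only if $W$ lies in a certain interval of length $d/L$. The success probability is therefore at most
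\[
\Big(\frac dL+1\Big)\sqrt{\frac2d}\le\frac12+\frac1{25}<\frac23 .\qedhere
\]
\end{proof}

\begin{prob*}[Principal component analysis]
Given $SQ(A)$, estimate the largest singular value of $A$ to additive error $\eps$, or sample $\eps$-approximately from a corresponding right singular vector.
\end{prob*}

\begin{prop}\label{prop:pca}
Each of these two tasks requires $\Omega(\|A\|_\F^2)$ calls, even when $\|A\|=\Theta(1)$.
\end{prop}

\begin{proof}
Let $M_{+1}=I+3ww^\T$, and obtain $M_{-1}$ by negating its $(\star,\star)$ entry. In the orthonormal pair $(u,e_\star)$, the matrix $M_s$ acts as
\[
\begin{pmatrix}4&3\\3&4s\end{pmatrix},
\]
and it is the identity on the orthogonal complement. Hence $\|M_s\|_\F^2=n+49$, $\|M_{+1}\|=7$ and $\|M_{-1}\|=5$. Row $\star$ has norm $5$. Every other row has norm at least $1$ and has the entry $3/\sqrt n$ in column $\star$. So both matrices are $(25/n)$-light.

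The top singular space of $M_{+1}$ is spanned by $w$, so Corollary~\ref{cor:heavy} gives the bound for sampling. An estimate of $\|M_s\|$ with error $\eps<1$ determines $s$, so Lemma~\ref{lem:hide}(ii) gives the bound for estimation.
\end{proof}

Let $A_{\ge\delta}$ be the matrix obtained from $A$ by setting its singular values below $\delta$ to zero.

\begin{prob*}[Recommendation systems]
Given $SQ(A)$, a row label $i$ and a threshold $\delta$, sample $\eps$-approximately from row $i$ of $A_{\ge\delta}$.
\end{prob*}

The algorithm of \cite[Corollary 1.2]{bakshi} is quartic in $\|A\|_\F$, and it also pays for the fraction of the row lost in the truncation. In our instance the requested row keeps half of its squared norm, so that loss is not the source of the hardness.

\begin{prop}\label{prop:rec}
The recommendation problem requires $\Omega(\|A\|_\F^2)$ calls, even when $\|A\|=\sqrt3$ and $\delta=3/2$.
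\end{prop}

\begin{proof}
Take
\[
A=\begin{pmatrix}u^\T\\ I+ue_\star^\T\end{pmatrix},
\]
with rows labelled $0,1,\dots,n,\star$. Then $A^\T A=I+ww^\T$, so the singular values are $\sqrt3$ and $n$ ones, and $\|A\|_\F^2=n+3$. It follows that $A_{\ge3/2}=Aww^\T/2$, whose row $0$ is $w^\T/2$. Row $\star$ of $A$ has norm $1$, and every other row returns $\star$ with probability at most $1/(n+1)$. So $A$ is $(1/n)$-light, and Corollary~\ref{cor:heavy} applies.
\end{proof}

\begin{prob*}[Hamiltonian simulation]
Let $A$ be Hermitian with $\|A\|\le1$, and let $b$ be a unit vector. Given $SQ(A)$, $SQ(b)$ and a time $t$, sample $\eps$-approximately from $e^{iAt}b$.
\end{prob*}

The hard instance in \cite{mande} evolves for a time logarithmic in the dimension. A constant time is enough.

\begin{prop}\label{prop:ham}
Hamiltonian simulation requires $\Omega(\|A\|_\F^2)$ calls, even when $t=\pi/2$.
\end{prop}

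\begin{proof}
Use the $(1/n)$-light input $(R,u)$ from Proposition~\ref{prop:dense}, which has $\|R\|=1$ and $\|R\|_\F^2=n+1$. Since $R^2=I$, we have $e^{i\pi R/2}u=iRu=-ie_\star$. Apply Corollary~\ref{cor:heavy}.
\end{proof}

\section{Conclusions and open problems}

The $SQ$ lower bounds of Mande and Shao follow from one coupling, one binomial estimate and a few explicit matrices. Our argument concerns the number of $SQ$ calls only. It does not recover the communication lower bounds that their reductions also provide, and we have not considered their extension to quantum query algorithms. We close with two questions.

\begin{enumerate}
\item Is $\kappa_\F^2+\kappa\kappa_\F/\gamma$ the true complexity of regression at constant row sparsity and constant error? Our instance hides a single sign. Hiding a small bias among many signs might improve the dependence on $\gamma$.
\item Do the nearly quartic bounds of \cite{quartic} have a comparably short proof, valid for every $\eps<1$?
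\end{enumerate}

\appendix

\section{The simulation by communication protocols}\label{app}

We prove \cite[Theorem 10]{mande}. The protocol is that of Mande and Shao, and the only economy is to treat a vector as a matrix with one column. There are $k$ players, each with a private two-way channel to a coordinator.

\begin{thm}
Suppose that the rows of $A\in\mathbb R^{m\times n}$ are split into consecutive blocks $A^{(1)},\dots,A^{(k)}$, one per player, and likewise the entries of $b\in\mathbb R^m$, possibly with different block sizes. Suppose that each entry has $O(\log q)$ binary digits. Then the coordinator can answer $T$ calls to $SQ(A)$ with $O((T+k)\log(qmn))$ bits of communication, and $T$ calls to $SQ(b)$ with $O((T+k)\log(qm))$ bits.
\end{thm}

\begin{proof}
Each player $h$ first sends $\|A^{(h)}\|_\F^2$ and its number of rows. The coordinator then knows $\|A\|_\F$ and the owner of each row. A call that names a row is passed to its owner, with norms transmitted as their squares. A request to sample from $a$ is passed to player $h$ with probability $\|A^{(h)}\|_\F^2/\|A\|_\F^2$. That player returns its row $i$ with probability $\|A_i\|^2/\|A^{(h)}\|_\F^2$, and the product of the two probabilities is $\|A_i\|^2/\|A\|_\F^2$, as required. In total there are $O(T+k)$ messages of $O(\log(qmn))$ bits each. The claim for $b$ is the case $n=1$.
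\end{proof}

\end{document}
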